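\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Scan}{\operatorname{Scan}}
\newcommand{\Search}{\operatorname{Search}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
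\newcommand{\bz}{\mathbf{z}}
\newcommand{\norm}[1]{\lVert #1\rVert_1}

\title{A Short Proof of the Combinatorial $(1/2-\varepsilon)$-Approximation for $k$-Submodular Maximization under Multiple Knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Gao, Jiang, and Yang~\cite{cgjy} showed that nonnegative $k$-submodular maximization under $d$ knapsack constraints, $k\ge2$, has a randomized combinatorial $(1/2-\eps)$-approximation using $\mathcal A(d,\eps)(nk+1)^{H+2}$ value queries, with $H=O(d\log(2d)/\eps^2)$.
We give a short, self-contained proof of this theorem through a threshold algorithm, which takes an element when its best marginal gain exceeds a toll.
The analysis reserves a common fraction of the cost of all optimum elements that are still missing.
The loads are then linear in the costs, and one fixed quadratic serves as the Bellman coefficient for any number of budgets.
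Large and zero-cost elements need no separate treatment.
The proof also lowers the exponent to $H=O((d/\eps)\log(d/\eps))$.
\end{abstract}

\section{Introduction}\label{sec:intro}
In $k$-submodular maximization, a solution picks some elements of a ground set and gives each of them one of $k$ labels.
Marginal gains shrink as the solution grows, and they may be negative.
Under $d$ knapsack constraints, each element also has $d$ costs, and the picked elements must respect all $d$ budgets.

Chen et al.~\cite{top2} reached the ratio $1/2$ for one budget.
Chen, Gao, Jiang, and Yang~\cite{cgjy} then reached $1/2-\eps$ for any fixed number of budgets.
We reprove the latter result with a simpler algorithm and a much shorter analysis.

\begin{theorem}[Main result, informal]\label{thm:informal}
Let $k\ge2$, $d\ge1$, and $0<\eps<1/2$.
A randomized combinatorial algorithm maximizes a nonnegative, possibly non-monotone $k$-submodular function on $n$ elements under $d$ knapsack constraints to within a factor $1/2-\eps$, using
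\[
\mathcal A(d,\eps)\,(nk+1)^{O((d/\eps)\log(d/\eps))}
\]
value queries.
\end{theorem}

The algorithm is combinatorial in the same sense as that of~\cite{cgjy}.
It adds one whole element at a time and never forms or rounds a fractional solution.
The formal statement, Theorem~\ref{thm:main}, contains all the guarantees of~\cite[Theorem~5.4]{cgjy}, including the bound of $\mathcal B(d,\eps)(n^2k+1)$ queries per enumerated prefix.
The exponent improves by a factor nearly linear in $1/\eps$ (Table~\ref{tab:results}).
The factors $\mathcal A$ and $\mathcal B$ are very large, and we claim no improvement in them.

\begin{table}[htbp]
\centering\small
\caption{Non-monotone $k$-submodular maximization under a fixed number $d$ of knapsacks.}
\label{tab:results}
\begin{tabular}{@{}llll@{}}
\toprule
Source & Ratio & Method & Prefix size $H$\\
\midrule
\cite{zhou} & $1/3-\eps$ & continuous & \\
\cite{aggarwal} & $0.4456-\eps$ ($k=2$), $0.4541-\eps$ ($k\ge3$) & continuous & \\
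\cite{cgjy} & $1/2-\eps$ & combinatorial & $O(d\log(2d)/\eps^2)$\\
This paper & $1/2-\eps$ & combinatorial & $O((d/\eps)\log(d/\eps))$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technical overview}
Let $\bs$ be the current labeling, $S$ the set of selected elements, and $O$ the set of optimum elements.
Let $D$ be the change in value that would result from adding $O\setminus S$ with its optimum labels.
As in~\cite{top2,cgjy}, we follow $f(\bs)+\lambda D$ while $\lambda$ falls from about $1/2$ to $0$.

The new ingredient is a \emph{reserve level} $t\in[0,1]$, which exists only in the analysis.
We define the \emph{load} to be the cost vector of $S$ plus $t$ times the cost vector of $O\setminus S$, and we set $\lambda(t)=t(3-t)/4$.
Write $\bc_e$ for the cost vector of $e$, $a_e$ for its best marginal gain, and $\theta_e$ for the indicator of $e\in O$.
There are two moves.
\begin{itemize}
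\item Selecting $e$ raises the load by $(1-t\theta_e)\bc_e$.
It raises $f(\bs)+\lambda D$ by at least $(1-t\theta_e)\lambda'(t)a_e$ in expectation.
\item Lowering $t$ releases load at rate $\sum_{e\in O\setminus S}\bc_e$.
It lowers $f(\bs)+\lambda D$ at rate at most $\lambda'(t)\sum_{e\in O\setminus S}a_e$.
\end{itemize}
Both moves exchange load $\bc_e$ against value $\lambda'(t)a_e$, since the unknown factor $1-t\theta_e$ cancels.
Hence, at any prices for the load, one of them loses nothing: select an element that is worth its price, or lower $t$ if there is none.
We take the prices from an exponential penalty on the load.
The algorithm cannot compute them, but they need refreshing only a bounded number of times, so it tries all prices from a grid each time.

In~\cite{cgjy}, the coefficient $\lambda$ is instead a truncated smooth minimum of $d$ rational functions of the remaining resources.
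Each selection moves it, and the movement is controlled by differential inequalities along an interpolating path.
That requires small elements, which leads to a safety test, deletions from the optimum, and a charging argument for the deletions.
None of these steps occurs here.
A selection leaves $\lambda$ unchanged, and the toll covers the full increase of the penalty for an element of any size.

\subsection{Related work}
\paragraph{Foundations.}
The class of $k$-submodular functions was named by Huber and Kolmogorov~\cite{hk} and characterized through marginal gains by Ward and \v{Z}ivn\'y~\cite{wz}.
Iwata, Tanigawa, and Yoshida~\cite{ity} achieved $1/2$ without constraints.
With polynomially many queries, this constant cannot be beaten for $k=2$~\cite{wz} or in the limit $k\to\infty$~\cite{ity}.

\paragraph{Knapsacks and matroids.}
Continuous algorithms for several knapsacks were given by Zhou, Huang, and Wang~\cite{zhou} and by Aggarwal~\cite{aggarwal}.
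For a matroid, Wang, Wang, and Yang~\cite{wwy} obtain $0.48$.
To our knowledge, \cite{cgjy} contains the only earlier proof of $1/2-\eps$ for non-monotone objectives under several knapsacks.
It also has a fuller survey.

\paragraph{Relation to earlier analyses.}
The proportional top-2 rule, its loss bounds, and backward induction on $f(\bs)+\lambda D$ are due to Chen et al.~\cite{top2}, who build on the hybrid arguments of~\cite{bfns,wz,ity}.
Our level $t$ stands in for the ratio of remaining budget to remaining optimum cost in their single-budget analysis.
From~\cite{cgjy} we keep two devices: a tree of guesses whose children share the labels sampled so far, and the use of a prefix's own value to pay an additive error.
Greedy prefixes of the optimum are standard; see Sviridenko~\cite{sviridenko}.

\paragraph{Prices and thresholds.}
Accepting a request whose profit exceeds an exponential cost goes back to Awerbuch, Azar, and Plotkin~\cite{aap}.
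Azar and Gamzu~\cite{ag} use exponential weights for submodular packing, and such weights also arise from the smooth minimum in~\cite{cgjy}.
Threshold scans are familiar from Badanidiyuru and Vondr\'ak~\cite{bv}.
Trading a submodular objective against a linear cost at a time-dependent rate is the idea of distorted greedy~\cite{feldman,hfwk}.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation and recalls the labeling rule.
Section~\ref{sec:potential} introduces the potential and analyzes one scan.
Section~\ref{sec:algorithm} states the algorithm, and Section~\ref{sec:analysis} proves the theorem.
Appendix~\ref{app:top2} proves the bounds for the labeling rule, so no outside result is needed.

\section{Preliminaries}\label{sec:prelim}
Let $|V|=n\ge1$ and $k\ge2$.
A \emph{labeling} is a map $\bx:V\to\{0,1,\dots,k\}$, and $\supp(\bx)$ is the set of elements with nonzero label.
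We write $\bx\preceq\by$ if $\by$ agrees with $\bx$ on $\supp(\bx)$.
The labeling $\bx\sqcap\by$ keeps the labels on which $\bx$ and $\by$ agree and is zero elsewhere.
The labeling $\bx\sqcup\by$ is zero where they have two different nonzero labels and equals $\max\{\bx(e),\by(e)\}$ elsewhere.
We have a value oracle for a function $f\ge0$ that is \emph{$k$-submodular}:
\begin{equation}\label{eq:ksub}
f(\bx)+f(\by)\ge f(\bx\sqcap\by)+f(\bx\sqcup\by)\qquad\text{for all }\bx,\by.
\end{equation}
For $e\notin\supp(\bx)$ and $i\in[k]$, the labeling $\bx+i\one_e$ extends $\bx$ by giving $e$ the label $i$.
Its marginal gain is $\Delta_{e,i}f(\bx)=f(\bx+i\one_e)-f(\bx)$.
Applying~\eqref{eq:ksub} to the pairs $(\bx+i\one_e,\by)$ and $(\bx+i\one_e,\bx+i'\one_e)$ gives
\begin{align}
\Delta_{e,i}f(\bx)&\ge\Delta_{e,i}f(\by) &&(\bx\preceq\by,\ e\notin\supp(\by)),\label{eq:orthant}\\
\Delta_{e,i}f(\bx)+\Delta_{e,i'}f(\bx)&\ge0 &&(e\notin\supp(\bx),\ i\ne i').\label{eq:pairwise}
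\end{align}

Each element has a cost vector $\bc_e=(c_{1,e},\dots,c_{d,e})\in\R_{\ge0}^d$, and $\bc(S)=\sum_{e\in S}\bc_e$ has coordinates $c_j(S)$.
Given budgets $B_j\ge0$, a labeling $\bx$ is \emph{feasible} if $c_j(\supp(\bx))\le B_j$ for all $j\in[d]$.
An element $e\notin\supp(\bx)$ \emph{fits} $\bx$ if labeling it keeps $\bx$ feasible.
Fix a feasible labeling $\bo$ of maximum value $\OPT$.

\subsection{The proportional top-2 rule}
Let $e\notin\supp(\bs)$ have largest marginal gain $a>0$ at $\bs$, and let $b$ be the positive part of its second largest marginal gain.
The rule of~\cite{top2} draws a label $I$, which is the best label with probability $a/(a+b)$ and the second best with probability $b/(a+b)$.
Ties are broken in a fixed way.
The expected gain is
\[
G=\E\,\Delta_{e,I}f(\bs)=\frac{a^2+b^2}{a+b}.
\]

\begin{lemma}[Top-2 bounds, after~\cite{top2}]\label{lem:top2}
Let $\bs\preceq\bx$ and $e\notin\supp(\bx)$, and put $v_i=\Delta_{e,i}f(\bx)$. Then
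\[
\E v_I\ge G-a,\qquad \E v_I-v_i\ge-G\quad(i\in[k]),\qquad G\ge\tfrac{13}{16}a.
\]
\end{lemma}
The proof is in Appendix~\ref{app:top2}.

\section{A potential with reserved costs}\label{sec:potential}
This section uses an integer $H\ge1$ and reals $N\ge1$ and $\eta>0$ such that $\delta:=N\eta\le1/3$.
In particular, $\exp(2\delta)<2$.
Their values are chosen in Section~\ref{sec:algorithm}.

A \emph{prefix} is a feasible labeling $\by$ with at most $H$ labeled elements.
Given $\by$, let $U$ be the set of elements that fit it.
Rescale each cost row so that the budget left by $\by$ equals $N$.
If a row has no budget left, its costs vanish on $U$, and we simply declare its remaining budget to be $N$.
An \emph{extension} is a feasible labeling $\bs\succeq\by$.
We write $S=\supp(\bs)\setminus\supp(\by)$, and likewise $S'$ for $\bs'$.
Feasibility then means that $S\subseteq U$ and $c_j(S)\le N$ for all $j$.

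Given prices $\bp\in\R_{\ge0}^d$, the \emph{toll} of an element $e\in U$ is
\[
\pi(e)=\sum_{j=1}^d p_j\bigl(\exp(c_{j,e})-1\bigr).
\]
The following routine turns one extension into another.

\begin{algorithm}[$\Scan(\bs,\bp)$]\label{alg:scan}
Examine the elements $e\in U\setminus S$ once each, in a fixed order.
\begin{enumerate}
\item If $e$ fits the current labeling and its largest current marginal gain exceeds $\pi(e)$, select it and label it by the top-2 rule.
\item As soon as the elements selected in this scan have $\sum_e\norm{\bc_e}\ge\delta$, stop.
\end{enumerate}
Return the current labeling.
The scan is \emph{interrupted} if step~2 stopped it, and \emph{complete} otherwise.
\end{algorithm}

\subsection{The prefix and the comparison labeling}
For the rest of this section, assume $\OPT>0$ and $|\supp(\bo)|>H$.

\begin{lemma}[A good prefix]\label{lem:prefix}
There is a prefix $\by\preceq\bo$ such that every $e\in\supp(\bo)\setminus\supp(\by)$ satisfies $\Delta_{e,\bo(e)}f(\by)\le L:=f(\by)/H$.
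\end{lemma}
\begin{proof}
Build $\by$ from $\zero$ in $H$ steps, each time adding the element of $\supp(\bo)$ whose optimum label has the largest marginal gain.
By~\eqref{eq:orthant} and the greedy choice, $\Delta_{e,\bo(e)}f(\by)$ is at most each of the $H$ gains.
These gains sum to $f(\by)-f(\zero)\le f(\by)$.
\end{proof}

Fix this $\by$.
Let $O=\supp(\bo)\setminus\supp(\by)$, and let $\theta_e$ be the indicator of $e\in O$.
Then $O\subseteq U$ and $c_j(O)\le N$ for all $j$.
For an extension $\bs$, the \emph{comparison labeling} $\bz$ is obtained from $\bs$ by giving the elements of $O\setminus S$ their optimum labels.
The gap $D(\bs)=f(\bz)-f(\bs)$ satisfies
\begin{equation}\label{eq:gap}
D(\bs)\le\sum_{e\in O\setminus S}\Delta_{e,\bo(e)}f(\bs),\qquad D(\bs)\le\OPT.
\end{equation}
The first bound follows from~\eqref{eq:orthant}.
The second is~\eqref{eq:ksub} applied to $\bs$ and the restriction of $\bo$ to $O\setminus S$, which is feasible.
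At $\bs=\by$, the first bound gives $\OPT-f(\by)\le(n-H)L$, so
\begin{equation}\label{eq:scale}
f(\by)\le\OPT\le nf(\by).
\end{equation}

\subsection{The potential and a single selection}
For an extension $\bs$ and a reserve level $t\in[0,1]$, define the load and the penalty of row $j$ by
\[
\ell_j(\bs,t)=c_j(S)+t\,c_j(O\setminus S),\qquad
\varphi_j(\bs,t)=2\,\OPT\cdot\exp\bigl(\ell_j(\bs,t)-N\bigr).
\]
Put
\[
\lambda(t)=\frac{t(3-t)}4\in\Bigl[0,\frac12\Bigr],\qquad
\mu(t)=\lambda'(t)=\frac{3-2t}4\in\Bigl[\frac14,\frac34\Bigr],\qquad
R=dNL+3\delta\,\OPT.
\]
The potential is
\begin{equation}\label{eq:potential}
\Psi(\bs,t)=f(\bs)+\lambda(t)D(\bs)-\sum_{j=1}^d\varphi_j(\bs,t)-tR.
\end{equation}
The last term is an allowance for errors, released as $t$ decreases.

Selecting $e$ raises $\ell_j$ by exactly $(1-t\theta_e)c_{j,e}$.
The quadratic $\lambda$ is chosen so that the same factor $1-t\theta_e$ appears in the gain.

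\begin{lemma}[One selection]\label{lem:select}
Let $e$ fit the extension $\bs$ and have largest marginal gain $a>0$.
Labeling $e$ by the top-2 rule increases $f(\bs)+\lambda(t)D(\bs)$ by at least $(1-t\theta_e)\mu(t)a$ in expectation.
\end{lemma}
\begin{proof}
The quantity equals $(1-\lambda)f(\bs)+\lambda f(\bz)$, and $f(\bs)$ increases by $G$ in expectation.
Apply Lemma~\ref{lem:top2} with $\bx$ obtained from $\bz$ by setting the label of $e$ to zero.

If $e\notin O$, then $f(\bz)$ changes by $v_I$.
Since $\lambda+\mu=\frac{13}{16}-\frac14(t-\frac12)^2$, the expected increase is at least
\[
(1-\lambda)G+\lambda(G-a)\ge\bigl(\tfrac{13}{16}-\lambda\bigr)a\ge\mu a.
\]
If $e\in O$, then $f(\bz)$ changes by $v_I-v_{\bo(e)}$.
Since $\frac34(1-\frac t2)\ge\mu$, the expected increase is at least
\[
(1-2\lambda)G=(1-t)\bigl(1-\tfrac t2\bigr)G\ge(1-t)\mu a.\qedhere
\]
\end{proof}

\subsection{The potential under one scan}
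Prices are drawn from the grid
\begin{equation}\label{eq:grid}
\mathcal P=\bigl\{f(\by)\exp(i\delta-N):\ i\in\mathbb Z,\ 0\le i\delta\le N+\ln(4n)\bigr\},
\end{equation}
which can be computed from the prefix alone.

\begin{lemma}[One scan]\label{lem:scan}
Let $\bs$ be an extension, let $t\in[0,1]$ be an integer multiple of $\eta$, and suppose that $\Psi(\bs,t)>f(\bs)$.
Then $t\ge\eta$, and there is $\bp\in\mathcal P^d$ such that $\bs'=\Scan(\bs,\bp)$ satisfies
\[
\E\,\Psi(\bs',t')\ge\Psi(\bs,t),\qquad\text{where}\quad
t'=\begin{cases}t&\text{if the scan is interrupted,}\\ t-\eta&\text{if it is complete.}\end{cases}
\]
\end{lemma}
\begin{proof}
The hypothesis and~\eqref{eq:gap} give $0<\sum_j\varphi_j(\bs,t)<\lambda(t)D(\bs)\le\OPT/2$.
In particular $t\ne0$, so $t\ge\eta$.
Write $\mu=\mu(t)$.

\emph{Choice of prices.}
Choose $p_j\in\mathcal P$ with
\[
\exp(\delta)\,\varphi_j(\bs,t)/\mu\le p_j\le\exp(2\delta)\,\varphi_j(\bs,t)/\mu.
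\]
This is possible because the endpoints have ratio $\exp(\delta)$ and, by~\eqref{eq:scale}, lie between $f(\by)\exp(-N)$ and $4\,\OPT\le4nf(\by)$.
Until the scan is interrupted, every load at level $t$ has grown by an amount in $[0,\delta)$.
Consequently,
\begin{equation}\label{eq:prices}
\exp(-2\delta)\,\mu p_j\le\varphi_j(\bx,t)\le\min\{\mu p_j,\OPT\}
\end{equation}
for every labeling $\bx$ at which an element is examined, and also for $\bx=\bs'$ if the scan is complete.

\emph{Selections.}
Suppose $e$ is selected at $\bx$, with largest marginal gain $a>\pi(e)$.
Put $\sigma=1-t\theta_e\in[0,1]$.
By convexity and~\eqref{eq:prices}, the total penalty grows by
\[
\sum_j\varphi_j(\bx,t)\bigl(\exp(\sigma c_{j,e})-1\bigr)\le\sigma\mu\,\pi(e)\le\sigma\mu a.
\]
By Lemma~\ref{lem:select}, the selection therefore does not decrease $\Psi(\cdot,t)$ in conditional expectation.
Summing over the at most $n$ steps of the scan gives $\E\,\Psi(\bs',t)\ge\Psi(\bs,t)$.

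\emph{Lowering the reserve.}
It remains to prove $\Psi(\bs',t-\eta)\ge\Psi(\bs',t)$ after every complete scan.
Each $e\in O\setminus S'$ was rejected at some $\bx\preceq\bs'$.
Either all its marginal gains there were at most $\pi(e)$, or it did not fit.
In the second case $\ell_j(\bx,t)+c_{j,e}>N$ for some $j$, and~\eqref{eq:prices} gives
\[
\pi(e)\ge\varphi_j(\bx,t)\bigl(\exp(c_{j,e})-1\bigr)\ge2\,\OPT-\OPT\ge L.
\]
In both cases, \eqref{eq:orthant} and Lemma~\ref{lem:prefix} show that $\Delta_{e,\bo(e)}f(\bs')$ is at most $\pi(e)$ and at most $L$.
Average these two bounds with weights $w=\exp(-\norm{\bc_e})$ and $1-w\le\norm{\bc_e}$.
Since $w(\exp(c_{j,e})-1)\le1-\exp(-c_{j,e})\le c_{j,e}$, we get
\[
\Delta_{e,\bo(e)}f(\bs')\le\bp\cdot\bc_e+L\norm{\bc_e}.
\]
Put $\mm=\bc(O\setminus S')$ and $D=D(\bs')$.
As $m_j\le N$, \eqref{eq:gap} yields $D\le\bp\cdot\mm+dNL$ and $D\le\OPT$.
Averaging again, with weights $\gamma=\exp(-3\delta)$ and $1-\gamma\le3\delta$, gives
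\begin{equation}\label{eq:gapprice}
D\le\gamma\,\bp\cdot\mm+R.
\end{equation}

Lowering $t$ by $\eta$ lowers $\lambda$ by $\eta(\mu+\eta/4)$ and lowers $\ell_j$ by $\eta m_j\le\delta$.
By~\eqref{eq:prices} and the inequality $1-\exp(-u)\ge u\exp(-u)$, it lowers $\varphi_j$ by at least $\gamma\mu p_j\eta m_j$.
Hence, using~\eqref{eq:gapprice},
\[
\frac{\Psi(\bs',t-\eta)-\Psi(\bs',t)}{\eta}
\ge-\Bigl(\mu+\frac\eta4\Bigr)D+\gamma\mu\,\bp\cdot\mm+R
\ge(1-\mu)R-\frac\eta4\,\OPT\ge0.
\]
The last step holds because $\mu\le3/4$ and $R\ge\delta\,\OPT\ge\eta\,\OPT$.
\end{proof}

\section{A finite combinatorial algorithm}\label{sec:algorithm}
The prefix of Lemma~\ref{lem:prefix} and the prices of Lemma~\ref{lem:scan} depend on $\bo$.
Both come from small sets, so the algorithm tries every possibility.

\subsection{Parameters}
For $0<\eps<1/2$, let
\begin{equation}\label{eq:parameters}
N=\frac1\eps\ln\frac{8d}\eps,\qquad
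H=\lceil2dN\rceil,\qquad
T=\Bigl\lceil\frac{12N}\eps\Bigr\rceil,\qquad
\eta=\frac{1-\eps}T,\qquad
M=(2d+1)T.
\end{equation}
Then $N\ge1$ and $\delta=N\eta\le\eps/12$, so Section~\ref{sec:potential} applies.

\subsection{Enumerating prefixes and prices}
\begin{algorithm}[Enumerated threshold greedy]\label{alg:main}
For every prefix $\by$, form $U$, the rescaled costs, and the grid~\eqref{eq:grid}, and run $\Search(\by,M)$.
Output the best labeling returned.
The procedure $\Search(\bs,h)$ is as follows.
\begin{enumerate}
\item If $h=0$, return $\bs$.
\item For every $\bp\in\mathcal P^d$, run $\Search(\Scan(\bs,\bp),h-1)$, using a separate copy of $\bs$ and fresh randomness.
Return the best among $\bs$ and these results.
\end{enumerate}
\end{algorithm}

\section{Approximation and query complexity}\label{sec:analysis}
\subsection{Backward induction}
Each scan either spends cost at least $\delta$ or allows the reserve level to drop by $\eta$.
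This bounds the depth that the search needs.

\begin{proposition}[The search dominates the potential]\label{prop:induction}
Let $\by$ be the prefix of Lemma~\ref{lem:prefix}, $\bs$ an extension, and $t\in[0,1]$ an integer multiple of $\eta$.
For every integer
\[
h\ge\frac t\eta+\frac{dN-\norm{\bc(S)}}\delta,
\]
we have $\E f(\Search(\bs,h))\ge\Psi(\bs,t)$.
\end{proposition}
\begin{proof}
Both fractions are nonnegative, so $h\ge0$. We use induction on $h$.
If $\Psi(\bs,t)\le f(\bs)$, the claim holds because $\bs$ is a candidate.
Otherwise Lemma~\ref{lem:scan} gives $t\ge\eta$, hence $h\ge1$, and supplies $\bp$, $\bs'$, and $t'$.
A complete scan lowers the first fraction by one, an interrupted scan lowers the second by at least one, and neither fraction ever increases.
So the induction hypothesis applies to $(\bs',t',h-1)$ for every outcome of the scan.
The recursive call uses fresh randomness, and therefore
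\[
\E f(\Search(\bs,h))\ge\E f(\Search(\bs',h-1))\ge\E\,\Psi(\bs',t')\ge\Psi(\bs,t).\qedhere
\]
\end{proof}

\begin{theorem}[Main result]\label{thm:main}
Let $k\ge2$, $d\ge1$, and $0<\eps<1/2$.
The output $\bs^*$ of Algorithm~\ref{alg:main} is always feasible, and
\[
\E f(\bs^*)\ge(1/2-\eps)\,\OPT.
\]
The algorithm makes at most $\mathcal B(d,\eps)(n^2k+1)$ value queries per prefix and at most $\mathcal A(d,\eps)(nk+1)^{H+2}$ in total.
Here $\mathcal A$ and $\mathcal B$ depend only on $d$ and $\eps$, and
\[
H=\Bigl\lceil\frac{2d}\eps\ln\frac{8d}\eps\Bigr\rceil=O\Bigl(\frac{d\log(2d)}{\eps^2}\Bigr).
\]
\end{theorem}
\begin{proof}[Proof of the approximation guarantee]
Prefixes are feasible and scans select only elements that fit, so $\bs^*$ is feasible.
If $|\supp(\bo)|\le H$, then $\bo$ is itself a prefix and $f(\bs^*)=\OPT$.
The case $\OPT=0$ is trivial.
Otherwise take $\by$ from Lemma~\ref{lem:prefix} and $t=T\eta=1-\eps$.
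Since $t/\eta+dN/\delta=T+dT/(1-\eps)\le M$, Proposition~\ref{prop:induction} gives $\E f(\bs^*)\ge\Psi(\by,t)$.

Now $D(\by)=\OPT-f(\by)$, $(1-\eps)/2\le\lambda(t)\le1/2$, and $\ell_j(\by,t)\le(1-\eps)N$.
By~\eqref{eq:parameters},
\begin{align*}
f(\by)+\lambda(t)D(\by)&\ge\tfrac12f(\by)+\tfrac{1-\eps}2\,\OPT,\\
\textstyle\sum_j\varphi_j(\by,t)&\le2d\exp(-\eps N)\,\OPT=\tfrac\eps4\,\OPT,\\
tR&\le\tfrac{dN}Hf(\by)+3\delta\,\OPT\le\tfrac12f(\by)+\tfrac\eps4\,\OPT.
\end{align*}
Subtracting the last two lines from the first gives $\Psi(\by,t)\ge(1/2-\eps)\,\OPT$.
\end{proof}

\subsection{The value-query bound}
\begin{proof}[Proof of the query bounds in Theorem~\ref{thm:main}]
One query evaluates the prefix.
After that the current value is always known, so a scan needs at most $nk$ queries.
The number of scans per prefix is at most
\[
M|\mathcal P|^{dM}\le M\Bigl(1+\frac{N+\ln(4n)}\delta\Bigr)^{dM}.
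\]
The right side is a polynomial in $\ln n$ whose degree and coefficients depend only on $d$ and $\eps$.
It is therefore at most $\mathcal B(d,\eps)\,n$ for all $n\ge1$, for a suitable $\mathcal B(d,\eps)\ge1$.
This proves the bound per prefix.

A prefix can be written as a list of $H$ symbols, each a blank or an element--label pair.
So there are at most $(nk+1)^H$ prefixes, and the total bound holds with $\mathcal A=\mathcal B$.
The stated order of $H$ follows from $\ln(8d/\eps)\le\ln(8d)+1/\eps$.
\end{proof}

For fixed $d$ and $\eps$, the running time is also polynomial in $n$ and $k$ in the model used in~\cite{cgjy}, namely exact real arithmetic with exponentials and logarithms.

\section{Conclusion}
Reserving a common fraction of the missing optimum cost separates the labeling analysis from the budgets.
The labeling analysis reduces to two inequalities for a quadratic, and the budgets are handled by an exponential penalty on linear loads.
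The resulting proof gives the theorem of~\cite{cgjy} with a smaller exponent.
The prices must still be guessed, because the loads depend on the optimum.
We leave open whether a combinatorial algorithm can compute suitable prices directly.

\appendix
\section{Proof of the top-2 bounds}\label{app:top2}
Number the labels so that $1$ and $2$ are the best and second best at $\bs$.
By~\eqref{eq:orthant}, $v_1\le a$ and $v_i\le b$ for all $i\ne1$.
By~\eqref{eq:pairwise}, $v_1+v_2\ge0$, and hence $v_1\ge-b$.
Since $a\ge b\ge0$,
\[
\E v_I=\frac{(a-b)v_1+b(v_1+v_2)}{a+b}\ge\frac{a-b}{a+b}\,v_1\ge-\frac{(a-b)b}{a+b}=G-a.
\]
This is the first bound of Lemma~\ref{lem:top2}.
The same chain gives
\[
\E v_I-v_1\ge-\frac{2bv_1}{a+b}\ge-\frac{2ab}{a+b},\qquad
\E v_I-v_i\ge G-a-b=-\frac{2ab}{a+b}\quad(i\ne1).
\]
The second bound follows because $2ab\le a^2+b^2$.
Finally,
\[
(a+b)(16G-13a)=3a^2-13ab+16b^2\ge0,
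\]
since $13^2<4\cdot3\cdot16$.\qed

\end{document}
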